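# A nearly quadratic lower bound for semiring circuits for generalized pattern-based energies

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized pattern-based energy on $n$ variables is a weighted sum of predicates from a language $\Gamma$ over a domain $D$, each applied to consecutive variables. The language is *simple* if its predicates are cartesian products. For simple languages, Takhanov showed that the minimum and the partition function can be computed with $\mathcal O(n|D|^2N^2)$ semiring operations, where $N$ is the size of the closure of $\Gamma$ under prefixes and intersections.

We determine how far this bound can be lowered for simple languages of arity at most $\log N$. For $n\ge 2\log N$, the worst-case size of $(\min,+)$ circuits and of monotone arithmetic circuits is $n\cdot\min\{|D|,N\}\cdot N^{1\pm o(1)}$. In particular, over a domain of size $N$ the quadratic dependence on the closure is necessary up to a factor $N^{o(1)}$, even for predicates of arity two. The lower bound is unconditional.

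The same hard languages need only $nN^{1+o(1)}$ operations for minimization with non-positive weights, and for the partition function if subtraction is allowed. For ordinary pattern-based energies, the three settings have the same worst-case complexity up to a logarithmic factor.

## 1 Introduction

In a valued constraint satisfaction problem one assigns values from a finite domain $D$ to variables so as to minimize a sum of local costs. In sequence labeling the variables form a chain, and each cost depends on a segment of the chain. A *pattern-based energy* charges a weight whenever a segment spells one of a fixed set of words [2, 3, 4].

Replacing words by predicates gives the *generalized pattern-based energy* [1, 5]
$$E(z)=\sum_{\varrho\in\Gamma}\ \sum_{j-i+1=\|\varrho\|} f^{\varrho}_{ij}\cdot[z_{i:j}\in\varrho],\qquad z\in D^n. \tag{1}$$
Here $\Gamma$ is a finite set of predicates and $\|\varrho\|$ is the arity of $\varrho$. The largest arity is denoted by $l_{\max}$. The language $\Gamma$ is *simple* if each predicate is a product of subsets of $D$. Patterns with wildcards are a typical example.

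Takhanov [1] introduced the closure $\overline{\Gamma^\cap}$ and proposed its size $N$ as the parameter that governs inference. For simple languages he computes $\min_z E(z)$ and $\sum_z e^{-E(z)}$ with $\mathcal O(n|D|^2N^2)$ operations. For minimization with non-positive weights he needs only $\mathcal O(n|D|Nl_{\max}^2)$ operations.

Two questions arise. An instance has at most $nN$ weights, so can the general bound be made almost linear in $nN$, as it can for ordinary patterns? And does the sign of the weights really affect the complexity?

We answer both questions for algorithms that perform a sequence of semiring operations depending only on $\Gamma$ and $n$, that is, for circuits. The algorithms of [1] are of this kind. Our results are as follows (logarithms are binary).

- For all large $N$ and all $2\le d\le N$ there is a simple language with $|D|\le d$, $|\overline{\Gamma^\cap}|\le N$ and $l_{\max}\le\log N$ that needs $n\,d\,N^{1-o(1)}$ operations whenever $n\ge2\log N$. This holds for $(\min,+)$ circuits with non-negative weights and for monotone arithmetic circuits.
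- For the same language, $nN^{1+o(1)}$ operations suffice for minimization with non-positive weights, and for the partition function with subtraction.
- Every simple language can be handled with $\mathcal O(nN\min\{|D|l_{\max},N\})$ operations over any commutative semiring. Hence the lower bound is tight up to a factor $N^{o(1)}$.

The first item is the main contribution. The upper bounds adapt known techniques. We claim no lower bound for algorithms that sort the weights or branch on them.

The hard languages forbid, in front of each letter $y$, a small family of pairwise disjoint patterns with wildcards. Disjointness keeps the closure small. With subtraction, a sum over the permitted words is the total minus a few terms. Without subtraction, the permitted words must be collected from scratch, and we show that almost no work can be shared between different letters $y$.

## 2 Related work

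For ordinary patterns, $N$ is essentially the number of prefixes of the patterns. Takhanov and Kolmogorov [3], improving on [2], use $\mathcal O(nN)$ operations over a ring and $\mathcal O(nN\log N)$ operations over any commutative semiring. For non-positive weights, $\mathcal O(nN)$ operations suffice [3, 4]. None of these bounds depends on $|D|$. The bounds for simple languages are collected in Table 1.

| Source | Setting | Operations |
|---|---|---|
| [1] | any commutative semiring | $\mathcal O(n\lvert D\rvert^2N^2)$ |
| [1] | minimization, $f^\varrho_{ij}\le0$ | $\mathcal O(n\lvert D\rvert Nl_{\max}^2)$ |
| Theorem 2 | any commutative semiring | $\mathcal O(nN\min\{\lvert D\rvert l_{\max},N\})$ |
| Theorem 1(a), (b) | $(\min,+)$ or monotone arithmetic, worst case | at least $nN^{1-o(1)}\min\{\lvert D\rvert,N\}$ |

*Table 1: Bounds for simple languages. The last row assumes $n\ge2\log N$.*

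### 2.1 Lower bounds for dynamic programming

Circuits over $(\min,+)$ are the standard model of pure dynamic programming [6, 7]. Lower bounds in this model are known in terms of treewidth and pathwidth [8, 9]. Conditional lower bounds are known for Viterbi decoding [10]. It is also observed in [1] that the exponential time hypothesis excludes a subexponential dependence on $l_{\max}$. These results concern other parameters, and we know of no published lower bound for (1) that is superlinear in $n|\overline{\Gamma^\cap}|$.

### 2.2 A connection with complements of Boolean matrices

A dense Boolean matrix without large all-ones submatrices is hard for monotone circuits. This principle is due to Nechiporuk, Mehlhorn and Pippenger; see [11]. Section 7 uses a variant of it in which the bound adds up along the chain.

The complement of an easy matrix can be hard. Nearly maximal gaps are known for OR circuits [11, 12], and a 2021 online supplement to [11] derives a polynomial gap for SUM circuits from rank separations. Complements of sparse matrices, on the other hand, are easy [13]. Such gaps do not by themselves give a bound in terms of $N$, because the closure contains *all* intersections of the sets that describe the matrix. We need the number of these intersections to be almost linear in the number of rows.

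Our starting point is an unambiguous DNF whose width is much smaller than its 0-certificate complexity. Such formulas were found by Göös [14] and improved in [15, 16]. Lemma 3 is the construction of Pabbaraju [16] with smaller sets of positive literals. Composing a formula with a gadget, and analysing the result by sunflowers, is a known method in communication complexity [17].

## 3 Generalized pattern-based potentials and circuits

We write $[l]=\{1,\dots,l\}$. Languages are nonempty and consist of nonempty predicates of positive arity. Let $\Lambda$ be the set of triples $(\varrho,i,j)$ with $\varrho\in\Gamma$, $1\le i\le j\le n$ and $j-i+1=\|\varrho\|$. Let $\mathcal R=(R,\oplus,\otimes)$ be a commutative semiring with neutral elements $\mathbb O$ and $\mathbf 1$. We keep the name of the problem from [1].

> **$PPSS(\Gamma,\mathcal R)$.** Given $n$ and weights $c^\varrho_{ij}\in R$ for $(\varrho,i,j)\in\Lambda$, compute
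> $$Z=\bigoplus_{z\in D^n}\ \bigotimes_{(\varrho,i,j)\in\Lambda:\ z_{i:j}\in\varrho}c^\varrho_{ij}.$$

In the *tropical* semiring $(\mathbb R\cup\{+\infty\},\min,+)$, with $c=f$, the value $Z$ is the minimum of (1). In the *monotone arithmetic* semiring $(\mathbb R_{\ge0},+,\times)$, with $c=e^{-f}$, it is the partition function.

**Definition 1.** A *circuit* over $\mathcal R$ is a directed acyclic graph with one output node. It has one input node for each variable and any number of input nodes holding constants from $R$. Every other node is a gate $\oplus$ or $\otimes$ with two arguments. The *size* of the circuit is the number of gates.

The variables of a circuit for $PPSS(\Gamma,\mathcal R)$ are the weights. The circuit may depend arbitrarily on $\Gamma$ and $n$, so preprocessing of the language is free in all our bounds.

**Definition 2.** A *parse tree* is obtained by unfolding a circuit from its output, keeping both arguments at each occurrence of a $\otimes$ gate and one argument at each occurrence of a $\oplus$ gate. Trees with a leaf $\mathbb O$ are discarded. The *monomial* of a parse tree is the formal product of the variables at its leaves, with multiplicities.

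By distributivity, the output is the $\oplus$-sum, over all parse trees, of the $\otimes$-products of their leaves. For $\theta:\Lambda\to\mathbb Z_{\ge0}$, let $\theta(\tau)$ be the sum of $\theta$ over the variable leaves of a parse tree $\tau$. Let $E_\theta$ be the energy (1) with weights $\theta$. The following observation is standard [6, 7].

**Lemma 1.** *Suppose that a tropical circuit computes $Z$ for all non-negative integer weights, or that a monotone arithmetic circuit computes $Z$ for all weights in $(0,1]$. Then for every $\theta:\Lambda\to\mathbb Z_{\ge0}$,*
$$\min_\tau\theta(\tau)=\min_{z\in D^n}E_\theta(z). \tag{2}$$

*Proof.* In the tropical case use the weights $\lambda\theta$ with $\lambda\in\mathbb N$. Then $\min_\tau(\kappa_\tau+\lambda\theta(\tau))=\lambda\min_zE_\theta(z)$, where the $\kappa_\tau$ are finite constants. Divide by $\lambda$ and let $\lambda\to\infty$.

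In the arithmetic case use the weights $\lambda^{-\theta}$. Then $\sum_\tau\kappa_\tau\lambda^{-\theta(\tau)}=\sum_z\lambda^{-E_\theta(z)}$ with all $\kappa_\tau>0$. Compare the leading powers of $\lambda$. ∎

**Remark 1.** The proof tolerates an additive error in the tropical case, and a multiplicative error in the arithmetic case, if the error is bounded independently of the weights. Our lower bounds use only (2), so they also hold for such approximations.

## 4 The closure and the main theorem

For a predicate $\alpha$, let $*\alpha$ be the set of words that have a suffix in $\alpha$. The *prefix* $\alpha^-$ is obtained by deleting the last letter of every word of $\alpha$. The prefix of a nonempty unary predicate is $\varepsilon$, the predicate containing only the empty word. The *intersection* $\alpha|\beta$ is the predicate of arity $\max\{\|\alpha\|,\|\beta\|\}$ with $*(\alpha|\beta)=(*\alpha)\cap(*\beta)$. For cartesian products, one aligns the right ends and intersects the corresponding factors.

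**Definition 3** ([1])**.** The closure $\overline{\Gamma^\cap}$ is the smallest set of predicates that contains $\Gamma$ and is closed under prefixes and intersections. All empty predicates are identified with one element $\emptyset$.

Let $L=\overline{\Gamma^\cap}\setminus\{\emptyset\}$. It is partially ordered by $\alpha\le\beta\iff *\alpha\subseteq *\beta$. Let $P(\Gamma)$ be the number of pairs $\alpha\le\beta$ in $L$.

**Theorem 1.** *There is a constant $C$ with the following property. For every sufficiently large integer $N$ and every integer $d$ with $2\le d\le N$, there is a simple language $\Gamma$ with $|D|\le d$, $|\overline{\Gamma^\cap}|\le N$ and $l_{\max}\le\log N$ such that for all $n\ge2\log N$:*

*(a) every tropical circuit that computes $\min_zE(z)$ for all non-negative integer weights has size at least*
$$n\,d\,N\cdot2^{-C(\log N)^{7/8}};$$

*(b) the same bound holds for every monotone arithmetic circuit that computes the partition function;*

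*(c) size $\mathcal O(nN2^{\sqrt{\log N}})$ suffices for a tropical circuit that computes $\min_zE(z)$ for all non-positive weights, and for a circuit with gates $+,-,\times$ that computes the partition function.*

*If $d=N$, the language can be chosen with $l_{\max}=2$.*

The proof is completed in Section 8.

**Remark 2.** The general algorithm of [1] works on a larger closure $\Gamma^*$, of size at most $(|D|+1)N$ for simple languages, and takes $\mathcal O(n|\Gamma^*|^2)$ operations. Theorem 1 shows that the factor $|D|$ lost in passing to $\Gamma^*$ must be paid once when $|D|\le N$. Theorem 2 below shows that it need not be paid twice.

## 5 Algorithms for $PPSS(\Gamma,\mathcal R)$

In this section $\Gamma$ is simple and $|\overline{\Gamma^\cap}|\le N$. Let $\mathrm{last}(\beta)$ be the last factor of $\beta\in L$. By convention, $\varepsilon^-=\varepsilon$ and $\mathrm{last}(\varepsilon)=D$. For every word $z$ and letter $a$,
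$$za\in *\beta\iff z\in *\beta^-\ \text{ and }\ a\in\mathrm{last}(\beta). \tag{3}$$

Let $\sigma(z)\in L$ be the intersection of all $\beta\in L$ with $z\in*\beta$. Then $z\in*\beta$ if and only if $\sigma(z)\le\beta$. By (3), $\sigma(za)$ depends only on $\sigma(z)$ and $a$. We write it as $\delta(\sigma(z),a)$.

Let $c_s(\beta)$ be the weight of $\beta$ on the segment ending at position $s$, or $\mathbf 1$ if there is no such weight. Put $\phi_s(\alpha)=\bigotimes_{\beta\ge\alpha}c_s(\beta)$. For $z\in D^s$, let $F_s(z)$ be the product of the weights of all occurrences of predicates in $z$. Thus $F_s(za)=F_{s-1}(z)\otimes\phi_s(\sigma(za))$ for $z\in D^{s-1}$. We use the messages
$$M_s(\alpha)=\bigoplus_{z\in D^s:\ \sigma(z)=\alpha}F_s(z),\qquad W_s(\alpha)=\bigoplus_{z\in D^s\cap*\alpha}F_s(z)=\bigoplus_{\beta\le\alpha}M_s(\beta).$$
The messages for $s=0$ are constants, and $Z=W_n(\varepsilon)$.

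**Theorem 2.** *For a simple language and any commutative semiring, $Z$ is computed by a circuit of size $\mathcal O(nN\min\{|D|l_{\max},N\})$.*

*Proof.* We have
$$M_s(\beta)=\phi_s(\beta)\otimes\bigoplus_{(\alpha,a):\ \delta(\alpha,a)=\beta}M_{s-1}(\alpha).$$
Given $\phi_s$, this takes $\mathcal O(N|D|)$ operations for each $s$. It takes $\mathcal O(N^2)$ operations if equal terms are collected using constants $\mathbf 1\oplus\dots\oplus\mathbf 1$.

The values $\phi_s$ can be computed directly with $\mathcal O(N^2)$ operations. It remains to compute them with $\mathcal O(N|D|l_{\max})$ operations. We use the zeta transform of Björklund et al. [19].

Let $\bot\notin D$. Define $\mathrm{ex}(\alpha)$ as the set of pairs $(i,a)\in[\|\alpha\|]\times(D\cup\{\bot\})$ such that $a$ is not in the $i$-th factor of $\alpha$ from the right. Then $\beta\ge\alpha$ if and only if $\mathrm{ex}(\beta)\subseteq\mathrm{ex}(\alpha)$. If $\beta,\gamma\ge\alpha$, then $\beta|\gamma\in L$ and $\mathrm{ex}(\beta|\gamma)=\mathrm{ex}(\beta)\cup\mathrm{ex}(\gamma)$.

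Number the possible pairs by $1,\dots,b$, where $b=l_{\max}(|D|+1)$. Let $\psi_i(\alpha)$ be the product of $c_s(\beta)$ over those $\beta\ge\alpha$ for which $\mathrm{ex}(\alpha)\setminus\mathrm{ex}(\beta)\subseteq[i]$. Then $\psi_0=c_s$ and $\psi_b=\phi_s$.

The predicates that contribute to $\psi_i(\alpha)$ but not to $\psi_{i-1}(\alpha)$ are the $\beta\ge\alpha$ with $i\in\mathrm{ex}(\alpha)\setminus\mathrm{ex}(\beta)\subseteq[i]$. If there are none, then $\psi_i(\alpha)=\psi_{i-1}(\alpha)$. Otherwise their intersection $\alpha'$ is one of them, and they are exactly the predicates that contribute to $\psi_{i-1}(\alpha')$. In that case $\psi_i(\alpha)=\psi_{i-1}(\alpha)\otimes\psi_{i-1}(\alpha')$. So $Nb$ multiplications suffice. ∎

Theorems 1 and 2 together determine the worst case.

**Corollary 1.** *Let $d\ge2$ and $n\ge2\log N$. Over simple languages with $|D|\le d$, $|\overline{\Gamma^\cap}|\le N$ and $l_{\max}\le\log N$, the worst-case size of an optimal tropical or monotone arithmetic circuit for $Z$ is $n\cdot\min\{d,N\}\cdot N^{1\pm o(1)}$.*

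The next theorem will give part (c) of Theorem 1. Its two recurrences follow [1] and [3], respectively.

**Theorem 3.** *For a simple language, $\mathcal O(nP(\Gamma))$ operations suffice to compute $Z$ in the tropical semiring when all weights are non-positive. They also suffice in any commutative ring when subtraction is allowed.*

*Proof.* Each $\phi_s$ is computed directly with $\mathcal O(P(\Gamma))$ operations. For non-positive weights,
$$W_s(\alpha)=\min_{\beta\le\alpha}\big(W_{s-1}(\beta^-)+\phi_s(\beta)\big).$$
Indeed, by (3), every $z\in D^{s-1}\cap*\beta^-$ extends to a word $za\in*\beta\subseteq*\alpha$. Since the weights are non-positive, $\phi_s(\sigma(za))\le\phi_s(\beta)$. This proves "$\le$". For "$\ge$", take an optimal word $za$ and put $\beta=\sigma(za)$.

In a ring, let $V_s(\beta)$ be the sum of $F_{s-1}(z)$ over all $za\in D^s$ with $\sigma(za)=\beta$. By (3),
$$\sum_{\beta\le\alpha}V_s(\beta)=|\mathrm{last}(\alpha)|\cdot W_{s-1}(\alpha^-)\qquad(\alpha\in L).$$
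This triangular system has unit diagonal and is solved with $\mathcal O(P(\Gamma))$ operations. Then $M_s(\beta)=\phi_s(\beta)V_s(\beta)$, and $W_s$ is obtained by summation. ∎

## 6 A relation whose complement splits into subcubes

For a sufficiently large integer $k$, put
$$t=k^4,\qquad q=2^t,\qquad w=5k^3,\qquad m=2^{w+1}t^2,\qquad J=2^tq^w,\qquad K=(2tm)^tq^{k^3},$$
and let $X=[q]^t$. These parameters satisfy
$$|X|=2^{t^2}=2^{k^8},\qquad t,\ q,\ m,\ J,\ K\le2^{\mathcal O(k^7)}. \tag{4}$$
A *subcube* of $X$ is a product in which each factor is $[q]$ or a singleton. For $H\subseteq X\times Y$, we call $y$ an *$H$-neighbour* of $x$ if $(x,y)\in H$.

**Lemma 2.** *Let $Y$ be a set with $2^{t+3}m\le|Y|\le|X|$. There are relations $H\subseteq G\subseteq X\times Y$ such that:*

1. *for each $y\in Y$, the set $\{x:(x,y)\notin G\}$ has a partition $\mathcal P_y$ into at most $J$ subcubes;*
2. *each $x\in X$ has at least $2^{-t-1}|Y|\ge4m$ $H$-neighbours;*
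3. *if $A\times B\subseteq G$, then fewer than $K$ points of $A$ have $m$ or more $H$-neighbours in $B$;*
4. *if $A\times B\subseteq G$, then $|H\cap(A\times B)|\le|H|/2$.*

The proof uses the following variant of Pabbaraju's formula [16]. A *term* is a satisfiable conjunction of literals.

**Lemma 3.** *There is a family of terms in $t$ Boolean variables such that:*

1. *each term has at most $w$ literals, and at least one of them is positive;*
2. *no assignment satisfies two terms;*
3. *every set of at least $k^3$ variables contains all positive literals of some term.*

*Proof.* Let $h=k^2$. Choose independent uniformly random permutations $\pi_1,\dots,\pi_h$ of $[h]$. For a $k$-element set $S\subseteq[h]$, put $\nu_j(S)=\min_{p\in S}\pi_j(p)$ and $b_j=\lceil\nu_j(S)/k\rceil$. For an integer $a\ge1$,
$$\Pr[b_j\ge a]\le(1-1/k)^{(a-1)k}\le e^{1-a}.$$
Hence $\mathbb E\,2^{b_j}\le\sum_{a\ge1}2^ae^{1-a}<8$. By Markov's inequality, $\Pr[\sum_jb_j\ge4h]<8^h/16^h=2^{-h}$. There are at most $2^h$ sets $S$, so we can fix the permutations with $\sum_j\nu_j(S)\le4k^3$ for all $S$.

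Index the variables by $[h]\times[h]$. For $i\in[h]$ and a $k$-element set $S\subseteq[h]$, the term $T(i,S)$ consists of:

- the positive literals $(i,p)$ with $p\in S$;
- the negative literals $(i,p)$ with $p\notin S$;
- for each $j\ne i$, the negative literals $(j,p)$ with $\pi_i(p)\le\nu_j(S)$.

It has at most $k^2+4k^3\le w$ literals.

Distinct terms with the same $i$ clearly contradict each other. Consider $T(i,S)$ and $T(j,S')$ with $i\ne j$. By symmetry, assume $\nu_i(S')\le\nu_j(S)$, and take $p\in S'$ with $\pi_i(p)=\nu_i(S')$. The variable $(j,p)$ is positive in $T(j,S')$ and negative in $T(i,S)$.

Finally, a set of at least $k^3=hk$ variables contains $k$ variables with the same first index. ∎

We also need the sunflower lemma [18]: every family of more than $t!\,(m-1)^t$ sets of size $t$ contains $m$ sets whose pairwise intersections are all equal.

*Proof of Lemma 2.* Choose independent uniform bits $\eta_{y,i}(a)$ for all $y\in Y$, $i\in[t]$ and $a\in[q]$. For $x\in X$ put
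$$\eta_y(x)=(\eta_{y,1}(x_1),\dots,\eta_{y,t}(x_t))\in\{0,1\}^t.$$
Let $G$ consist of the pairs $(x,y)$ for which $\eta_y(x)$ satisfies no term of Lemma 3. Let $H$ consist of the pairs for which $\eta_y(x)$ is the zero vector. Each term has a positive literal, so $H\subseteq G$.

*Property 1.* The terms have disjoint nonempty sets of satisfying assignments, so there are at most $2^t$ terms. Whether $\eta_y(x)$ satisfies a given term depends on at most $w$ coordinates of $x$. The set of such $x$ is therefore a disjoint union of at most $q^w$ subcubes. Different terms give disjoint sets.

*Property 2.* The number of $H$-neighbours of $x$ is binomial with mean $2^{-t}|Y|\ge8m$. By the Chernoff bound, it is below half its mean with probability at most $e^{-m}$. So property 2 fails with probability at most $2^{t^2}e^{-m}<1/2$.

*Property 3.* Call an $m$-element set $\mathcal S\subseteq X$ a *wide sunflower* if there is a set $U\subseteq[t]$ with $|U|\ge k^3$ such that the points of $\mathcal S$ agree outside $U$ and take pairwise distinct values in each coordinate of $U$. For each wide sunflower, fix a term $T_{\mathcal S}$ whose positive literals lie in $U$. Say that $y$ *catches* $\mathcal S$ if, for some $x\in\mathcal S$, the vector $\eta_y(x)$ satisfies all literals of $T_{\mathcal S}$ on the variables in $U$.

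On $U$, the points of $\mathcal S$ use disjoint sets of random bits. A given $y$ therefore fails to catch $\mathcal S$ with probability at most $(1-2^{-w})^m\le e^{-2t^2}$. These events are independent for different $y$. The probability that some wide sunflower is missed by $m$ distinct elements of $Y$ is at most
$$|X|^m|Y|^me^{-2t^2m}\le(2/e)^{2t^2m}<1/2.$$
Fix the bits so that this does not happen and property 2 holds.

Suppose that $A\times B\subseteq G$ and that $K$ points of $A$ each have at least $m$ $H$-neighbours in $B$. A Hamming ball of radius $k^3$ in $X$ has at most $2^tq^{k^3}$ points. So we can greedily select $(tm)^t>t!\,(m-1)^t$ of these $K$ points with pairwise distances at least $k^3$. Applied to the sets $\{(i,x_i):i\in[t]\}$, the sunflower lemma yields a wide sunflower $\mathcal S$ among the selected points.

Take any $x'\in\mathcal S$. It has at least $m$ $H$-neighbours in $B$, so one of them, say $y$, catches $\mathcal S$. Let $x\in\mathcal S$ be a point that witnesses this. Since $\eta_y(x')=0$ and $x$ agrees with $x'$ outside $U$, the vector $\eta_y(x)$ vanishes outside $U$. All literals of $T_{\mathcal S}$ outside $U$ are negative. Thus $\eta_y(x)$ satisfies $T_{\mathcal S}$, and $(x,y)\notin G$. This contradicts $(x,y)\in A\times B$.

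*Property 4.* By property 3, the rectangle contains at most $K|Y|+m|X|$ pairs of $H$. We have $m\le2^{-t-3}|Y|$ by assumption, and $K\le2^{-t-3}|X|$ for large $k$ by (4). The count is thus at most $2^{-t-2}|X||Y|$, which is at most $|H|/2$ by property 2. ∎

## 7 A bound on the circuit size

Let $G$ and $H$ be as in Lemma 2, and let $r\ge1$. Consider circuits with variables $u_{j,x}$ and $v_{j,y}$, where $j\in[r]$, $x\in X$ and $y\in Y$, and with further variables called *penalties*. From now on, $x_j$ and $y_j$ denote the components of a tuple $e=((x_1,y_1),\dots,(x_r,y_r))\in(X\times Y)^r$. Put
$$\mu_e=\prod_{j=1}^ru_{j,x_j}v_{j,y_j}.$$

**Theorem 4.** *Suppose that a circuit satisfies the following conditions.*

*(A) The monomial of every parse tree without penalties is divisible by $\mu_e$ for some $e\in G^r$.*

*(B) For every $e\in H^r$, some parse tree has the monomial $\mu_e$.*

*Then its size is at least $r|H|/(6Km)$.*

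A gate may take part in the computation for many indices $j$ at once, so the factor $r$ needs an argument. We first associate rectangles with the nodes.

Fix a parse tree $\tau_e$ with monomial $\mu_e$ for each $e\in H^r$. Assign the variables $u_{j,x}$ to the *slot* $u_j$ and the variables $v_{j,y}$ to the slot $v_j$. Each $\mu_e$ has exactly one variable in each of the $2r$ slots. For a node $g$, let
$$A_{g,j}=\{x_j:\ e\in H^r,\ g\text{ occurs in }\tau_e\},\qquad B_{g,j}=\{y_j:\ e\in H^r,\ g\text{ occurs in }\tau_e\}.$$

**Lemma 4.** *All occurrences of a node $g$ in the trees $\tau_e$ have the same set $I(g)$ of slots in their subtrees. If $I(g)$ contains exactly one of $u_j$ and $v_j$, then $A_{g,j}\times B_{g,j}\subseteq G$.*

*Proof.* Take occurrences of $g$ in $\tau_e$ and $\tau_{e'}$, with slot sets $I$ and $I'$. In $\tau_{e'}$, replace the subtree of the second occurrence by the subtree of the first. The result is a parse tree without penalties. Its variables are those of $\mu_e$ with slots in $I$ and those of $\mu_{e'}$ with slots outside $I'$. By (A), every slot is present, so $I'\subseteq I$. By symmetry, $I=I'$.

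The new monomial thus has exactly one variable in each slot. By (A), it equals $\mu_{e''}$ for some $e''\in G^r$. If $I$ contains $u_j$ but not $v_j$, this gives $(x_j,y'_j)\in G$. If $I$ contains $v_j$ but not $u_j$, it gives $(x'_j,y_j)\in G$. Since $e$ and $e'$ were arbitrary, the second claim follows. ∎

*Proof of Theorem 4.* Say that $g$ *splits* $j$ if $I(g)$ contains exactly one of $u_j$ and $v_j$. In that case, call $x\in A_{g,j}$ *heavy at $(g,j)$* if it has at least $m$ $H$-neighbours in $B_{g,j}$. By Lemma 4 and property 3, fewer than $K$ points are heavy at $(g,j)$.

Call two nodes *adjacent* if one is an argument of the other, or if they are the two arguments of one gate. A circuit of size $S$ has at most $6S$ ordered pairs of adjacent nodes.

Fix $e\in H^r$ and $j\in[r]$. Take the path in $\tau_e$ from the leaf $u_{j,x_j}$ to the leaf $v_{j,y_j}$, and omit its vertex closest to the root. All remaining nodes split $j$, and consecutive ones are adjacent.

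At the first node, $B_{g,j}$ is the set of all $H$-neighbours of $x_j$, so $x_j$ is heavy by property 2. At the last node, $B_{g,j}=\{y_j\}$, so $x_j$ is not heavy. Hence there is an ordered pair $(g,g')$ of adjacent nodes, both splitting $j$, for which the following event holds:
$$\mathcal E(g,g',j):\quad g\text{ and }g'\text{ occur in }\tau_e,\text{ and }x_j\text{ is heavy at }(g,j)\text{ but not at }(g',j).$$
Now choose $e\in H^r$ uniformly at random. We have shown that
$$r\le\sum_{(g,g')}\ \sum_j\Pr[\mathcal E(g,g',j)], \tag{5}$$
where $(g,g')$ runs over ordered adjacent pairs and $j$ runs over the indices split by both nodes.

Fix $(g,g')$, and suppose that $g$ splits exactly $\kappa$ indices. The event $\mathcal E(g,g',j)$ confines $(x_j,y_j)$ to a fixed set of at most $Km$ pairs. Indeed, there are fewer than $K$ choices for $x_j$. For each of them, $y_j$ is one of its fewer than $m$ $H$-neighbours in $B_{g',j}$.

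For every other index $i$ split by $g$, the event also implies $(x_i,y_i)\in A_{g,i}\times B_{g,i}$. By Lemma 4 and property 4, this has probability at most $1/2$. The components of $e$ are independent, so
$$\sum_j\Pr[\mathcal E(g,g',j)]\le\kappa\,2^{1-\kappa}\cdot\frac{Km}{|H|}\le\frac{Km}{|H|}.$$
Substituting into (5) gives $r\le6SKm/|H|$. ∎

## 8 Examples of hard languages with a small closure

Let $2^{t+3}m\le|Y|\le|X|/J$, and take $G$, $H$ and the partitions $\mathcal P_y$ from Lemma 2.

**Example 1.** Let $D$ be the disjoint union of $t$ copies $D_1,\dots,D_t$ of $[q]$ and the set $D_{t+1}=Y$. Identify $X$ with $D_1\times\dots\times D_t$. The language $\Gamma$ consists of:

- all products $\Omega_1\times\dots\times\Omega_i$ with $i\in[t]$, where each $\Omega_j$ is $D_j$ or a singleton in $D_j$;
- the unary predicates $D_1,\dots,D_{t+1}$, and $\{y\}$ for $y\in Y$;
- the predicates $Q\times\{y\}$ for $y\in Y$ and $Q\in\mathcal P_y$.

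This language is simple, with $|D|=tq+|Y|$ and $l_{\max}=t+1$.

**Example 2.** Treat the points of $X$ as letters, and let $D$ be the disjoint union of $D_1=X$ and $D_2=Y$. The unary predicates of $\Gamma$ are all subcubes of $X$, the set $Y$, and $\{y\}$ for $y\in Y$. The binary predicates are $Q\times\{y\}$ for $y\in Y$ and $Q\in\mathcal P_y$. This language is simple, with $|D|\le2|X|$ and $l_{\max}=2$.

**Lemma 5.** *In both examples, $|\overline{\Gamma^\cap}|\le8|X|$ and $P(\Gamma)\le8(2^t+2)|X|$.*

*Proof.* We show that $\overline{\Gamma^\cap}=\Gamma\cup\{\varepsilon,\emptyset\}$. The prefix of each predicate of $\Gamma$ lies in $\Gamma\cup\{\varepsilon\}$.

The last factor of each predicate lies in a single part $D_i$. Two predicates that end in different parts have empty intersection. If they end in the same part $D_i\ne Y$, their intersection is $D_i$, a product of whole parts and singletons that belongs to $\Gamma$, or $\emptyset$. Two predicates that end in $Y$ are comparable or have empty intersection, because the subcubes in each $\mathcal P_y$ are disjoint.

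The number of products of the first kind in Example 1, and of subcubes in Example 2, is at most
$$\sum_{i\le t}(q+1)^i\le2(q+1)^t\le2e^{t/q}|X|\le4|X|.$$
The closure has at most $|Y|+J|Y|+t+3\le4|X|$ other elements.

Above such a product or subcube lie only $\varepsilon$, one unary predicate $D_i$, and at most $2^t$ predicates obtained by freeing some of its coordinates. Every other element of $L$ has at most four elements above it, including itself. ∎

**Lemma 6.** *In both examples, if $n\ge l_{\max}$, then every circuit that satisfies (2) has size at least $\lfloor n/l_{\max}\rfloor\cdot|H|/(6Km)$.*

*Proof.* Let $r=\lfloor n/l_{\max}\rfloor$. Cut the first $rl_{\max}$ positions into $r$ blocks of length $l_{\max}$. We single out three kinds of weights:

- $u_{j,x}$ is the weight of the predicate $\{x\}$ on all but the last position of block $j$;
- $v_{j,y}$ is the weight of $\{y\}$ on the last position of block $j$;
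- the penalties are the weights of $D_i$ on the $i'$-th position of a block, for $i\ne i'$, and the weights of $Q\times\{y\}$ on a whole block.

All other weights are treated as constants: we omit them from monomials and always set $\theta=0$ on them.

A word incurs no penalty exactly when its blocks spell $x_1y_1,\dots,x_ry_r$ for some $e\in G^r$. The variables that such a word incurs are then exactly those of $\mu_e$. We check the two conditions of Theorem 4.

(A) Let $\tau$ be a parse tree without penalties. Set $\theta=0$ on the variables of $\tau$ and $\theta=1$ on all other variables. By (2), some word has energy $0$. This word incurs no penalty, and all its variables occur in $\tau$. So the monomial of $\tau$ is divisible by some $\mu_e$ with $e\in G^r$.

(B) Let $e\in H^r\subseteq G^r$. Set $\theta=1$ on the variables of $\mu_e$ and $\theta=2r+1$ on all other variables. Every word incurs a penalty or $2r$ variables, so the minimum energy is $2r$. By (2), some parse tree $\tau$ has $\theta(\tau)=2r$. Its monomial has degree $2r$ and uses only variables of $\mu_e$. By (A), it has a variable in every slot, so it equals $\mu_e$. ∎

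*Proof of Theorem 1.* Let $k$ be the largest integer with $8\cdot2^{k^8}\le N$. Then
$$k\le(\log N)^{1/8},\qquad t\le\sqrt{\log N},\qquad N2^{-\mathcal O(k^7)}\le|X|\le N/8.$$

Suppose first that $d\ge2^{t+4}m$. Use Example 1 with $|Y|=\min\{\lfloor d/2\rfloor,|X|/J\}$. By (4), $|Y|\ge2^{t+3}m$ for large $k$. Since $d\le N$, we also have $|Y|\ge d\,2^{-\mathcal O(k^7)}$. Moreover $tq\le d/2$, so $|D|\le d$. The arity is $t+1\le\log N$, and the closure has at most $N$ elements by Lemma 5.

By Lemmas 1 and 6 and property 2, a circuit as in (a) or (b) has size at least
$$\frac{n}{2(t+1)}\cdot\frac{2^{-t-1}|X||Y|}{6Km}\ \ge\ n\,d\,N\,2^{-\mathcal O(k^7)}.$$
This proves (a) and (b). Part (c) follows from Theorem 3 and Lemma 5. If $d=N$, the same computation applies to Example 2 with $|Y|=|X|/J$, which gives the last assertion of the theorem.

Now suppose that $d<2^{t+4}m$. Then $d\le2^{\mathcal O(k^7)}$, so a lower bound of $\Omega(nN)$ is enough. Let $D=\{0,1\}$, and let $\Gamma$ consist of the singletons of all words of length $l=\lfloor\log N\rfloor-1$. The closure has $2^{l+1}\le N$ elements and $P(\Gamma)\le N\log N$, so Theorem 3 gives (c).

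There are $(n-l+1)2^l\ge nN/8$ weights, and the circuit must read each of them. To see this, fix a weight and a word $z$ that incurs it. Set $\theta=0$ on the other weights incurred by $z$, and $\theta=1$ on all weights not incurred by $z$. Every other word then has energy at least $1$. Changing the fixed weight from $0$ to $1$ changes the right side of (2), so this weight occurs in some parse tree. Each gate has two arguments, so the size is at least $nN/16$. ∎

## 9 Conclusions

For simple languages of logarithmic arity, the worst-case cost of tropical and monotone arithmetic circuits is $N\min\{|D|,N\}$ per position, up to a factor $N^{o(1)}$. The closure of [1] therefore bounds the complexity by $\mathcal O(nN^2)$ for every domain, and the exponent $2$ cannot be lowered in these models.

Cartesian products also separate three settings that behave alike for ordinary patterns. On a single language of arity two, reversing the sign of the weights changes the cost of minimization by a factor $N^{1-o(1)}$. Allowing subtraction changes the cost of the partition function by a factor of the same order.

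Our languages are obtained by a probabilistic argument, and the bounds are asymptotic. It would be interesting to find explicit examples and to reduce the factor $2^{\mathcal O((\log N)^{7/8})}$.
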